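\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bE}{\overline{\mathcal{E}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Weight Decay Can Force Optimal Residual Neural Networks to Oscillate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thorpe and van Gennip proved that optimal parameters of a residual neural network converge, up to subsequences, to optimal parameters of a neural ODE, provided that differences between consecutive layers are penalised. They asked whether an $L^2$ bound, which is what weight decay gives, would suffice. We show that it does not. Consider ReLU networks with two neurons per layer, square loss, a trained readout and arbitrary positive regularisation weights. For every $S\geq7$ there is a nonempty open set of training sets of size $S$ on which every sufficiently deep optimal network keeps switching between $\lfloor (S-1)/3\rfloor$ well separated types of layer. Away from the two ends of the network, all types occur in every window of a fixed length. The optimal parameters then have no $L^2$-convergent subsequence, and the neural ODE training problem has no minimiser. The deep limit is a mean-field ODE, and the width needed to represent an optimal one grows linearly with $S$ in the worst case. With the identity readout, suitable dimensions and a large regularisation weight, two types of layer are forced for every smooth, Lipschitz, nonlinear activation with $\sigma(0)=0\neq\sigma'(0)$.
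\end{abstract}

\noindent\textbf{Keywords:} residual neural networks, deep layer limits, weight decay, Young measures, singular arcs, non-existence of minimisers

\noindent\textbf{MSC:} 49J15, 49J45, 49K15, 68T07

\section{Introduction}

A residual neural network (ResNet) \cite{He} has the form of an Euler scheme. This observation led to the description of deep learning as an optimal control problem for a neural ordinary differential equation (ODE) \cite{E,HR,Chen}. Thorpe and van Gennip \cite{TvG} justified the description at the level of training: as the number of layers grows, minimisers of the discrete objective converge, up to subsequences, to minimisers of the ODE objective. Their compactness comes from an $H^1$ penalty on the parameters as functions of depth.

The penalty in common use is weight decay, which is an $L^2$ penalty. Whether weak $L^2$ compactness is enough for the deep limit theorem is left open in \cite[Section 1.2.1]{TvG}. Esteve-Yag\"ue, Geshkovski, Pighin and Zuazua \cite[Remark 1]{EGPZ} point out that, for this architecture, even the existence of an $L^2$-regularised optimal neural ODE is unknown. Bonnet, Cipriani, Fornasier and Huang \cite{BCFH} prove existence, uniqueness and Lipschitz regularity for smooth activations when the regularisation weight is sufficiently large for the given data.

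We answer both questions in the negative. The failure concerns all minimisers, persists under perturbations of the data, and takes place on the scale of single layers. For ReLU networks it cannot be repaired by giving the neural ODE a fixed number of parallel branches, because the number needed can be proportional to the sample size.

Rough trained weights were observed numerically in \cite{CCRX}. The papers \cite{SAP,MWSB} give conditions under which gradient methods preserve the smoothness of an initialisation, and \cite{MWSB} sketches a ReLU example in which gradient flow from a particular initialisation destroys it. In mean-field ResNets \cite{Lu,BPV,DD} each depth carries a probability distribution of parameters. Chizat \cite{Chizat} showed that narrow, deep networks trained from a random initialisation acquire such a ``hidden width''. In that setting the distribution is inherited from the initialisation. Here there is no initialisation and no algorithm, and the hidden width is imposed by optimality.

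It is classical that nonconvex control problems may need to be relaxed \cite{Warga}. Nonconvexity alone does not decide our question, however. Training has no running cost on the state, so one may hope to replace a mixture of layers by the same layers used one after another. For dynamics that are linear in the state with an additive control, minimisers do exist without convexity \cite{Neustadt}. Moreover, an optimal mixture of three or more layers has to satisfy Goh's commutation condition \cite{Goh}, and generic control-affine systems have no nontrivial singular trajectories that do so \cite{CJT}. Our construction uses two features of networks. ReLU neurons that fire on disjoint sets of samples commute, and they continue to do so when the data are perturbed. A second neuron, which reads the output of the first, can supply the missing running cost: it works best when the competing tasks of the first neuron advance evenly.

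The rest of this section describes the model. Section~\ref{sec:main} states the results, Section~\ref{sec:back} collects background material, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} discusses what remains open.

\subsection{The Finite Layer Neural Network}

We use the architecture of \cite{TvG}. A layer is a matrix $\theta=(K,b)\in\R^{d\times(d+1)}$, whose rows we call neurons. With $\tilde x=(x,1)$, it acts on $x\in\R^d$ by $\sigma(\theta\tilde x)=\sigma(Kx+b)$, where $\sigma$ is applied componentwise. We stack the states of the $S$ training samples into $X=(x_1,\dots,x_S)\in\R^{dS}$ and put $F(X,\theta)=(\sigma(\theta\tilde x_s))_{s=1}^S$. Starting from the stacked inputs $X_0$, the network with $n$ layers is
\[
X_{i+1}=X_i+\tfrac1nF(X_i,\theta_i),\qquad i=0,\dots,n-1.
\]
The labels $y_s$ enter through a terminal cost $\Phi(X_n)$. We have two choices in mind. The first has scalar labels and, as in \cite{TvG}, a trained and regularised readout, which we minimise out:
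\begin{equation}\label{eq:trained}
\Phi(X)=\min_{w\in\R^d,\,c\in\R}\ \frac12\sum_{s=1}^S(w\cdot x_s+c-y_s)^2+\frac\beta2\big(|w|^2+c^2\big),\qquad\beta>0.
\end{equation}
The second has labels in $\R^d$ and the identity readout, as in \cite{BCFH}:
\begin{equation}\label{eq:fixed}
\Phi(X)=\frac12\sum_{s=1}^S|x_s-y_s|^2.
\end{equation}

\subsection{Regularisation}

The objective with weight decay $\alpha>0$ is
\[
\cE_n(\theta)=\Phi(X_n)+\frac{\alpha}{2n}\sum_{i=0}^{n-1}|\theta_i|^2.
\]
For comparison, the penalty used in \cite{TvG} is, up to constant weights,
\[
R_n(\theta)=n\sum_{i=1}^{n-1}|\theta_i-\theta_{i-1}|^2+|\theta_0|^2.
\]

\subsection{The Deep Layer Limit}

The formal limit of $\cE_n$ is the neural ODE objective, defined for $\theta\in L^2([0,1];\R^{d\times(d+1)})$ by
\[
\cE_\infty(\theta)=\Phi(X(1))+\frac\alpha2\int_0^1|\theta(t)|^2\dd t,\qquad \dot X=F(X,\theta(t)),\quad X(0)=X_0.
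\]
Its relaxation, the mean-field objective, is defined on measurable families $\nu=(\nu_t)_{t\in[0,1]}$ of probability measures with $\iint|\theta|^2\dd\nu_t\dd t<\infty$ by
\[
\bE(\nu)=\Phi(X(1))+\frac\alpha2\int_0^1\!\!\int|\theta|^2\dd\nu_t(\theta)\dd t,\qquad \dot X=\int F(X,\theta)\dd\nu_t(\theta),\quad X(0)=X_0.
\]
We say that $\nu$ has \emph{width at most $k$} if almost every $\nu_t$ is supported on at most $k$ points. Such a $\nu$ is a neural ODE whose vector field is a convex combination of $k$ parallel branches. On families of width one, $\bE$ is $\cE_\infty$.

\section{Main Results}\label{sec:main}

The following assumptions hold throughout.

\begin{assumptions}
The activation $\sigma$ is Lipschitz continuous with $\sigma(0)=0$, the terminal cost $\Phi$ is nonnegative and locally Lipschitz continuous, and $\alpha>0$.
\end{assumptions}

We first record what is true for all data. This part combines standard arguments; for rounding estimates of a similar kind see \cite{SBD}.

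\begin{proposition}\label{prop:relax}
Minimisers of $\cE_n$ and $\bE$ exist, their parameters lie in a ball that does not depend on $n$, and
\[
|\min\cE_n-\min\bE|\leq\frac Cn,\qquad\inf\cE_\infty=\min\bE.
\]
Every sequence of minimisers of $\cE_n$ has a subsequence that converges, as Young measures, to a minimiser of $\bE$. Some minimiser of $\bE$ has width at most $dS+1$.
\end{proposition}

The question is whether minimisers of $\bE$ have width one. We shall prove that the following can happen.

\begin{definition}\label{def:osc}
Let $N\geq2$ and $0<\delta<\frac12$. A training problem \emph{forces $N$ phases on $[\delta,1-\delta]$} if there are pairwise disjoint closed balls $B_1,\dots,B_N\subset\R^{d\times(d+1)}$ and integers $\ell,n_0$ with the following properties.
\begin{enumerate}
\item[(a)] For every minimiser $\nu$ of $\bE$ and almost every $t\in[\delta,1-\delta]$, the measure $\nu_t$ consists of exactly $N$ atoms, one in each ball.
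\item[(b)] For every $n\geq n_0$ and every minimiser of $\cE_n$, all layers lie in $B_1\cup\dots\cup B_N$, and any $\ell$ consecutive layers with indices in $[\delta n,(1-\delta)n]$ meet every ball.
\end{enumerate}
\end{definition}

Our main result concerns ReLU networks with two neurons per layer.

\begin{theorem}\label{thm:relu}
Let $\sigma(z)=\max\{z,0\}$, let $d=2$, and let $\Phi$ be given by \eqref{eq:trained}. For all $\alpha,\beta>0$, $S\geq7$ and $\delta\in(0,\frac12)$ there is a nonempty open set of training data $\{(x_s,y_s)\}_{s=1}^S\in(\R^2\times\R)^S$ for which the training problem forces $N=\lfloor(S-1)/3\rfloor$ phases on $[\delta,1-\delta]$. The same is true if the readout $(w,c)$ is frozen at a suitable value.
\end{theorem}

For $d=2$, therefore, the least width that guarantees the existence of an optimal ReLU neural ODE lies between $\lfloor(S-1)/3\rfloor$ and $2S+1$. This is so whether existence is required for all data or only for almost all data.

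The failure of the neural ODE limit is not caused by the kink of the ReLU.

\begin{theorem}\label{thm:smooth}
Let $\sigma\in C^\infty(\R)$ be Lipschitz continuous with $\sigma(0)=0\neq\sigma'(0)$, and let $\Phi$ be given by \eqref{eq:fixed}.
\begin{enumerate}
\item If $\sigma$ is linear, then for all $d,S,\alpha$ and all data, every sequence of minimisers of $\cE_n$ has a subsequence that converges in $L^2$ to a minimiser of $\cE_\infty$.
\item If $\sigma$ is not linear, then there are $d$ and $S$ such that, for every $\delta\in(0,\frac12)$ and every sufficiently large $\alpha$, the training problem forces two phases on $[\delta,1-\delta]$ for a nonempty open set of training data.
\end{enumerate}
\end{theorem}

Part 2 covers $\tanh$, GELU and SiLU, as well as the softplus and logistic functions shifted to vanish at zero. The data in it grow with $\alpha$, so there is no conflict with \cite{BCFH}.

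\begin{corollary}\label{cor:fail}
Suppose that the training problem forces $N\geq2$ phases, as in Theorem~\ref{thm:relu} or in part 2 of Theorem~\ref{thm:smooth}.
\begin{enumerate}
\item The objective $\cE_\infty$ has no minimiser. Neither has the restriction of $\bE$ to width at most $k$, for any $1\leq k<N$.
\item There is $c>0$ such that, for large $n$, every minimiser of $\cE_n$ satisfies $R_n(\theta)\geq cn^2$.
\item If $\gamma_n\geq0$ and $\gamma_n\to0$, then no sequence of minimisers of $\cE_n+\gamma_nR_n$ has a subsequence that converges in $L^2$.
\end{enumerate}
\end{corollary}

The order $n^2$ is the largest possible for bounded parameters. Part 3 includes pure weight decay, $\gamma_n=0$. If instead $\inf_n\gamma_n>0$, minimisers are relatively compact by \cite{TvG}. Thus the scaling of the penalty in \cite{TvG} cannot be weakened by any vanishing factor.

\section{Background Material}\label{sec:back}

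\subsection{Notation}

All norms are Euclidean or Frobenius norms, and $e_1,e_2,\dots$ are the standard basis vectors. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $Z=\{m\in\R^N:\sum_am_a=0\}$, and $\Pi$ for the orthogonal projection of $\R^N$ onto $Z$. The assumptions on $\sigma$ give $F(X,0)=0$ and
\begin{equation}\label{eq:lip}
|F(X,\theta)-F(X',\theta')|\leq C|\theta||X-X'|+C(1+|X'|)|\theta-\theta'|.
\end{equation}

\subsection{Discrete-to-Continuum Topology}

We identify $(\theta_i)_{i=0}^{n-1}$ with the function equal to $\theta_i$ on $[\frac in,\frac{i+1}n)$, and a function $\theta$ with the family of Dirac masses at $\theta(t)$. Convergence as Young measures means weak convergence of $\dd\nu_t\dd t$. We use three standard facts about families supported in a fixed closed ball \cite{Warga}. They form a sequentially compact set. The state $X$ depends continuously on $\nu$ in the uniform norm, so $\bE$ is continuous on this set. If functions converge to a function as Young measures, then they converge in $L^2$.

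\subsection{Rounding}

\begin{theorem}[B\'ar\'any and Grinberg \cite{BG}]\label{thm:BG}
Let $C_0,C_1,\dots$ be subsets of the unit ball of $\R^k$, each containing $0$ in its convex hull. Then there are $c_i\in C_i$ with $|c_0+\dots+c_j|\leq2k$ for all $j$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

Section~\ref{ss:relax} proves Proposition~\ref{prop:relax}. Section~\ref{ss:crit} states a finite-dimensional criterion for forcing $N$ phases, which is proved for the continuum problem in Section~\ref{ss:cont} and for finite networks in Section~\ref{ss:disc}. Sections~\ref{ss:relu} and~\ref{ss:smooth} construct data that satisfy the criterion, and Section~\ref{ss:cor} proves the corollary.

\subsection{Proof of Convergence to the Relaxed Problem}\label{ss:relax}

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
It is enough to consider $\nu$ whose cost is at most $\Phi(X_0)$, the cost of zero parameters. Then $\iint|\theta|^2\dd\nu_t\dd t\leq C$, and $X$ is bounded by Gr\"onwall's inequality. Move all the mass in $\{|\theta|>R\}$ to $0$, and put $A=\iint_{|\theta|>R}|\theta|\dd\nu_t\dd t$. By \eqref{eq:lip} and Gr\"onwall's inequality the terminal cost changes by at most $CA$, while the penalty falls by at least $\alpha RA/2$. For a fixed large $R$ this is a strict improvement unless $A=0$. The same argument applies to $\cE_n$, uniformly in $n$. We may therefore work in the ball $B=\{|\theta|\leq R\}$, where minimisers exist by compactness.

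For layers in $B$, the error estimate for Euler's method gives $|\cE_n(\theta)-\cE_\infty(\theta)|\leq C/n$. Hence $\min\bE\leq\inf\cE_\infty\leq\min\cE_n+C/n$.

Conversely, let $\nu$ minimise $\bE$, with state $X$, and put $f_i(\theta)=(F(X(i/n),\theta),|\theta|^2)$. The average $\bar f_i=n\int_{i/n}^{(i+1)/n}\int f_i\dd\nu_t\dd t$ lies in the convex hull of $f_i(B)$. By Theorem~\ref{thm:BG} there are $\theta_i\in B$ such that the partial sums of $f_i(\theta_i)-\bar f_i$ are bounded independently of $n$. The penalties of $\theta$ and $\nu$ then differ by $O(1/n)$, and
\[
X(j/n)=X_0+\frac1n\sum_{i<j}F(X(i/n),\theta_i)+O(1/n)\quad\text{for all }j.
\]
The discrete Gr\"onwall inequality gives $|X_n-X(1)|\leq C/n$, so $\min\cE_n\leq\min\bE+C/n$. The convergence of minimisers now follows from compactness and the continuity of $\bE$.

Finally, the set $\{(F(X(t),\theta),|\theta|^2):\theta\in B\}\subset\R^{dS+1}$ is connected. By Fenchel's refinement of Carath\'eodory's theorem, each point of its convex hull is a convex combination of $dS+1$ of its points. Filippov's selection lemma makes the choice measurable in $t$. This produces a family of width at most $dS+1$ with the same state and cost as $\nu$.
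\end{proof}

\subsection{A Criterion for Oscillation}\label{ss:crit}

Both constructions will be rescaled to a \emph{normalised problem}. In it $\alpha=1$, depth runs over a short interval $[0,T]$, and the step $\frac1n$ is replaced by $\varepsilon=T/n$, both in the recursion and in the penalty. Definition~\ref{def:osc} is read with $t/T$ in place of $t$. We also allow $\tilde x=(x,\chi)$ for a constant $\chi\in[0,1]$.

For $\lambda=(X,P)\in\R^{dS}\times\R^{dS}$, with $P=(p_1,\dots,p_S)$, define the Hamiltonian
\[
h(\lambda,\theta)=P\cdot F(X,\theta)-\tfrac12|\theta|^2.
\]
It is a sum of $d$ terms, each involving only one row of $\theta$. Fix $\lambda^*=(X^*,P^*)$ and assume the following.
\begin{enumerate}
\item[(C1)] The function $h(\lambda^*,\cdot)$ has exactly $N$ global maximisers $\theta_1^*,\dots,\theta_N^*$. Near each $(X^*,\theta_a^*)$ the map $F$ is smooth, and $\nabla_\theta^2h(\lambda^*,\theta_a^*)$ is negative definite.
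\end{enumerate}
Choose disjoint closed balls $B_a$ about $\theta_a^*$ so small that, for $\lambda$ near $\lambda^*$, $h$ is smooth and uniformly concave in $\theta$ on a neighbourhood of each $B_a$. Then $h(\lambda,\cdot)$ has a unique critical point $\bar\theta_a(\lambda)$ in $B_a$, and it depends smoothly on $\lambda$. Put
\[
H_a(\lambda)=h(\lambda,\bar\theta_a(\lambda)),\qquad V_a=(\partial_PH_a,-\partial_XH_a),\qquad G=\Pi(H_1,\dots,H_N).
\]
Note that $\nabla H_a(\lambda)=\nabla_\lambda h(\lambda,\bar\theta_a(\lambda))$ and $G(\lambda^*)=0$. For $u\in\R^N$ write $H_u=\sum_au_aH_a$ and $V_u=\sum_au_aV_a$. Vector fields act on functions as directional derivatives. The remaining conditions involve a smooth function $\Phi^*$.
\begin{enumerate}
\item[(C2)] Near $\lambda^*$ we have $V_mG=0$ for all $m\in Z$. Thus $\Psi:=V_uG$ is the same for all probability vectors $u$.
\item[(C3)] We have $\Psi(\lambda^*)=0$, and $V_{u^*}\Psi(\lambda^*)=0$ for a probability vector $u^*$ with positive entries.
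\item[(C4)] The linear map $M:Z\to Z$ given by $Mm=V_m\Psi(\lambda^*)$ is symmetric and positive definite.
\item[(C5)] We have $\nabla\Phi^*(X^*)=-P^*$, and $\xi\cdot\nabla^2\Phi^*(X^*)\xi+\xi\cdot\pi>0$ whenever $(\xi,\pi)=V_m(\lambda^*)$ with $0\neq m\in Z$.
\end{enumerate}
In control language, (C2) is a strong form of Goh's condition, (C3) says that $\lambda^*$ lies on a singular arc, and (C4) is a strict generalised Legendre--Clebsch condition; see \cite[Chapter 20]{AS}. Condition (C2) is automatic for $N=2$, since a Hamiltonian is constant along its own flow.

\begin{proposition}\label{prop:crit}
Assume \textup{(C1)--(C5)} and let $\delta\in(0,\frac12)$. There is $T_0>0$ such that the normalised problem forces $N$ phases on $[\delta,1-\delta]$ whenever $0<T\leq T_0$,
\begin{equation}\label{eq:open}
\big|X_0-X^*+T\partial_PH_{u^*}(\lambda^*)\big|<T^2\qquad\text{and}\qquad\|\Phi-\Phi^*\|_{C^2(\{|X-X^*|\leq1\})}<T^2.
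\end{equation}
\end{proposition}

In the next two subsections $T$ is small, and constants do not depend on $T$, $n$ or the minimiser. They depend only on bounds for $\lambda^*$, $F$, $\Phi^*$ and their derivatives, and on the margins by which the strict inequalities in (C1)--(C5) hold. Apart from its dependence on $\delta$, the same is true of $T_0$.

\begin{lemma}\label{lem:loc}
The parameters of every minimiser of $\bE$ or $\cE_n$ lie in $U=B_1\cup\dots\cup B_N$, and its states are $X^*+O(T)$.
\end{lemma}

\begin{proof}
Comparison with zero parameters gives $\iint|\theta|\dd\nu_t\dd t\leq C\sqrt T$, so the states stay near $X^*$. The truncation argument of Section~\ref{ss:relax} then gives $|\theta|\leq R$ with $R$ independent of $T$. Hence $X=X^*+O(T)$.

Outside $U$ we have $h(\lambda^*,\theta)\leq h(\lambda^*,\theta_1^*)-c$. Let $A=\int_0^T\nu_t(U^c)\dd t$ and move this mass to $\theta_1^*$. By \eqref{eq:lip} the states change by $O(A)$, and so the final state changes by
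\[
\int_0^T\!\!\int_{U^c}\big(F(X^*,\theta_1^*)-F(X^*,\theta)\big)\dd\nu_t\dd t+O(TA).
\]
Between the old and new final states $\nabla\Phi=-P^*+O(T)$. The change in cost is therefore at most $-cA+CTA$, which forces $A=0$. The proof for $\cE_n$ is the same with sums in place of integrals.
\end{proof}

From now on only the smooth part of $F$ is involved, even for the ReLU.

\subsection{Oscillation of Continuum Minimisers}\label{ss:cont}

Let $\nu$ minimise $\bE$. Define $P$ by $\dot P=-\int\partial_Xh(X,P,\theta)\dd\nu_t$ and $P(T)=-\nabla\Phi(X(T))$. Then $\lambda(t)=(X(t),P(t))=\lambda^*+O(T)$. For $\nu'$ supported in $U$, the derivative of $\bE$ at $\nu$ in the direction $\nu'-\nu$ is $-\iint h(\lambda(t),\theta)\dd(\nu_t'-\nu_t)\dd t$, and it must be nonnegative. So for almost every $t$
\[
\nu_t=\sum_au_a(t)\,\delta_{\bar\theta_a(\lambda(t))},\qquad\dot\lambda=V_{u(t)}(\lambda),
\]
where the probability vector $u(t)$ is supported on the indices $a$ that maximise $H_a(\lambda(t))$. Write $G(t)$ and $\Psi(t)$ for the values at $\lambda(t)$. Since $u^*$ has positive entries and $G(t)\in Z$,
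\begin{equation}\label{eq:max}
G\cdot(u-u^*)=\sum_au_a^*\big(\max_bG_b-G_a\big)\geq c|G|.
\end{equation}
By (C2)--(C4),
\begin{equation}\label{eq:second}
\dot G=\Psi,\qquad\dot\Psi=M(u-u^*)+O(T).
\end{equation}

\begin{lemma}\label{lem:small}
We have $\int_0^T|G|\dd t\leq CT^4$.
\end{lemma}

\begin{proof}
Following Goh's transformation, put $m(t)=\int_0^t(u-u^*)\in Z$. Let $\bar m=m(T)$ and $(\xi,\pi)=V_{\bar m}(\lambda^*)$. Integrating the state equation and using \eqref{eq:open}, we find
\[
X(T)=X^*+\xi+O(T^2),\qquad P(T)=P^*-\nabla^2\Phi^*(X^*)\xi+O(T^2).
\]
The function $\bar m\cdot G=H_{\bar m}$ vanishes at $\lambda^*$ and has gradient $(-\pi,\xi)$ there. By (C5),
\[
\bar m\cdot G(T)=-\xi\cdot\pi-\xi\cdot\nabla^2\Phi^*(X^*)\xi+O(T^2|\bar m|)\leq-c|\bar m|^2+CT^2|\bar m|.
\]
Also $\Psi(T)=O(|\bar m|+T^2)$ by (C3), so \eqref{eq:second} gives $\Psi(t)=Mm(t)+O(|\bar m|+T^2)$. We integrate \eqref{eq:max}, integrate by parts and use (C4):
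\begin{align*}
c\int_0^T|G|\dd t&\leq\bar m\cdot G(T)-\int_0^T\Psi\cdot m\dd t\\
&\leq-c|\bar m|^2+CT^2|\bar m|+\int_0^T\Big(C(|\bar m|+T^2)|m|-c|m|^2\Big)\dd t.
\end{align*}
The last integral is at most $CT(|\bar m|^2+T^4)$. For small $T$, Young's inequality bounds the right-hand side by $CT^4$.
\end{proof}

The next step improves smallness to exact vanishing. It is the dead core argument from the theory of reaction--diffusion equations \cite{BSS}.

\begin{lemma}\label{lem:core}
On $I=[\frac\delta2T,(1-\frac\delta2)T]$ we have $G=0$, $\Psi=0$ and, almost everywhere, $u=u^*+O(T)$.
\end{lemma}

\begin{proof}
The function $Q=\frac12G\cdot M^{-1}G$ has a Lipschitz derivative. By \eqref{eq:max} and \eqref{eq:second},
\[
\ddot Q=\Psi\cdot M^{-1}\Psi+G\cdot(u-u^*)+O(T|G|)\geq c_0\sqrt Q
\]
for some $c_0>0$. Suppose that $Q(t_0)>0$ for some $t_0\in I$. Reflecting time in this inequality if necessary, we may assume $\dot Q(t_0)\geq0$. The function $q(t)=(c_0/12)^2(t-t_0)^4$ solves $\ddot q=c_0\sqrt q$. For as long as $Q>q$, the difference $Q-q$ is convex with nonnegative slope at $t_0$, and so it stays at least $Q(t_0)$. Hence $Q>q$ on $[t_0,T]$. This gives $\int_0^T|G|\dd t\geq c(\delta T)^3$, contradicting Lemma~\ref{lem:small} for small $T$. So $G=0$ on $I$, and the other claims follow from \eqref{eq:second}.
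\end{proof}

For small $T$ all the $u_a$ are therefore positive almost everywhere on $I$. This proves property (a) of Definition~\ref{def:osc}.

\subsection{Oscillation of Finite Layer Minimisers}\label{ss:disc}

Convergence as Young measures only shows that the phases mix on some scale $o(n)$. To reach the scale of single layers we exchange pairs of layers.

Let $(\theta_i)$ minimise $\cE_n$, and let the \emph{type} $a_i$ be defined by $\theta_i\in B_{a_i}$. Put $P_n=-\nabla\Phi(X_n)$ and $P_i=P_{i+1}+\varepsilon\partial_Xh(X_i,P_{i+1},\theta_i)$. Then $\lambda_i=(X_i,P_i)=\lambda^*+O(T)$. Stationarity in $\theta_i$ gives $\theta_i=\bar\theta_{a_i}(X_i,P_{i+1})$, and hence $\lambda_{i+1}=\lambda_i+\varepsilon V_{a_i}(\lambda_i)+O(\varepsilon^2)$. The rescaled variables $g_i=G(\lambda_i)/\varepsilon^2$ and $v_i=\Psi(\lambda_i)/\varepsilon$ satisfy
\begin{equation}\label{eq:incr}
g_{i+1}-g_i=v_i+O(1),\qquad v_{i+1}-v_i=M(e_{a_i}-u^*)+O(T).
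\end{equation}
At a layer that is not of type $a$, the $a$th component of $M^{-1}v$ decreases by at least $u_a^*/2$. Consequently, for an interval $J$ of layer indices,
\begin{equation}\label{eq:gap}
\text{if some type is absent from $J$, then }\#J\leq1+C\max_{i\in J}|v_i|.
\end{equation}
It remains to bound $v_i$ independently of $n$.

\begin{lemma}\label{lem:swap}
For all layers $i,j$ we have $(g_j-g_i)\cdot(e_{a_j}-e_{a_i})\geq-C|j-i|$.
\end{lemma}

\begin{proof}
Let $i<j$, $a=a_i$, $b=a_j$, $D=H_a-H_b$ and $\tau=(j-i)\varepsilon$. For a competitor $\theta'$ with states $X_l'=X_l+\Delta_l$, summing $P_{l+1}\cdot\Delta_{l+1}-P_l\cdot\Delta_l$ over $l$ gives
\[
\cE_n(\theta')-\cE_n(\theta)=-\varepsilon\sum_l\mathsf r_l+O(|\Delta_n|^2),
\]
where
\[
\mathsf r_l=h(X_l',P_{l+1},\theta_l')-h(X_l,P_{l+1},\theta_l)-\partial_Xh(X_l,P_{l+1},\theta_l)\cdot\Delta_l.
\]
Take $\theta_i'=\bar\theta_b(X_i,P_{i+1})$ and $\theta_j'=\bar\theta_a(X_j',P_{j+1})$, and leave the other layers unchanged. Below, derivatives without an argument are evaluated at $\lambda_i$; note that $\lambda_l=\lambda_i+O(\tau)$ for $i\leq l\leq j+1$.

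We have $\Delta_l=0$ for $l\leq i$, and $\Delta_l=-\varepsilon\partial_PD+O(\varepsilon\tau)$ for $i<l\leq j$. Layer $j$ cancels the leading term, so $\Delta_l=O(\varepsilon\tau)$ for $l>j$. Since $\mathsf r_l=O(|\Delta_l|^2)$ for $l\neq i,j$, optimality implies $\mathsf r_i+\mathsf r_j\leq C\varepsilon\tau$. Now
\begin{align*}
\mathsf r_i&=-D(X_i,P_{i+1})=-D(\lambda_i)+\varepsilon\,\partial_PD\cdot\partial_XH_a+O(\varepsilon^2),\\
\mathsf r_j&=D(X_j,P_{j+1})+\partial_XD\cdot\Delta_j+O(\varepsilon\tau)\\
&=D(\lambda_j)-\varepsilon\,\partial_PD\cdot\partial_XH_b-\varepsilon\,\partial_XD\cdot\partial_PD+O(\varepsilon\tau).
\end{align*}
The terms of order $\varepsilon$ cancel in the sum. Thus $D(\lambda_j)-D(\lambda_i)\leq C\varepsilon^2(j-i)$, which is the claim because $D=G\cdot(e_a-e_b)$.
\end{proof}

Averaging this inequality gives a discrete Caccioppoli estimate, which lets us halve the scale.

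\begin{lemma}\label{lem:half}
There are $\eta>0$ and $r_0$ such that, for small $T$, the following holds. Let $r\geq r_0$ be an integer and let $J=\{i:|i-i_0|\leq r\}$ be an interval of layer indices. If $|v_i|\leq\eta r$ on $J$, then $|v_i|\leq\eta r/2$ for $|i-i_0|\leq r/2$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\eta$. We take $\eta$ small and $r\geq\eta^{-2}$. By \eqref{eq:gap}, every type occurs in $J$ within distance $C\eta r$ of every index of $J$. Given $i,j\in J$ and types $a,b$, apply Lemma~\ref{lem:swap} to such a layer of type $a$ near $i$ and such a layer of type $b$ near $j$. With \eqref{eq:incr} this gives $(g_j-g_i)\cdot(e_b-e_a)\geq-Cr-C\eta^2r^2$. As $a,b$ are arbitrary and $g_j-g_i\in Z$, the oscillation of $g$ on $J$ is at most $C\eta^2r^2$.

Let $\zeta_i=\max\{1-|i-i_0|/r,0\}$. Subtracting a constant from $g$ affects neither \eqref{eq:incr} nor Lemma~\ref{lem:swap}, so we may assume $\sum\zeta_i^2g_i=0$. Then $|g_i|\leq C\eta^2r^2$ on $J$. Multiply the inequality of Lemma~\ref{lem:swap} by $\zeta_i^2\zeta_j^2$ and sum over $i$ and $j$. The result is $\sum\zeta_i^2g_i\cdot(e_{a_i}-u^*)\geq-Cr^2$. By \eqref{eq:incr} and summation by parts,
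\[
\sum_i\big(\zeta_i^2g_i-\zeta_{i-1}^2g_{i-1}\big)\cdot M^{-1}v_i\leq Cr^2+CT\eta^2r^3.
\]
The bracket equals $\zeta_i^2v_i+O(1+\eta^2r\zeta_i)$ on $J$ and vanishes outside $J$. Using (C4), the bound $|v_i|\leq\eta r$ and Young's inequality, we obtain
\[
\sum_i\zeta_i^2|v_i|^2\leq Cr^3\big(r^{-1}+T\eta^2+\eta^4\big).
\]
Suppose that $|v_i|>\eta r/2$ at some index with $|i-i_0|\leq r/2$. The increments of $v$ are bounded, so $|v|\geq\eta r/4$ at $c\eta r$ or more such indices. The left-hand side is then at least $c\eta^3r^3$. This is a contradiction if we choose first $\eta$ small, and then $T$ small and $r_0$ large.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{prop:crit}]
Fix a small $T$ and the data. By Proposition~\ref{prop:relax}, any sequence of minimisers of $\cE_n$ has a subsequence converging to a minimiser $\nu$ of $\bE$. The piecewise linear interpolants of $(\lambda_i)$ are uniformly Lipschitz, and $\nabla_\lambda h$ is continuous for $\theta\in U$. They therefore converge uniformly to the curve $\lambda$ associated with $\nu$. By Lemma~\ref{lem:core}, $\max_{i\varepsilon\in I}|v_i|=o(n)$, uniformly over minimisers.

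Let $i_0\in[\delta n,(1-\delta)n]$ and let $r$ be the power of two in $(\delta n/4,\delta n/2]$. For large $n$ the hypothesis of Lemma~\ref{lem:half} holds. Halving $r$ until it is less than $r_0$ gives $|v_{i_0}|\leq\eta r_0$. Together with \eqref{eq:gap} and Lemma~\ref{lem:loc}, this proves property (b) of Definition~\ref{def:osc}.
\end{proof}

\subsection{ReLU Networks}\label{ss:relu}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $\chi=1$. We construct points $X^*=(x_s)$ in $\R^2$, numbers $r_s$, which will be the residuals, and a small $\rho>0$. We then set $p_s^*=r_s(1,-\rho)$. If $\kappa,\varphi\in\R^3$ denote the two rows of $\theta$, then
\begin{equation}\label{eq:hrelu}
h(\lambda^*,\theta)=\Big(\Gamma(\kappa)-\tfrac12|\kappa|^2\Big)+\Big(-\rho\Gamma(\varphi)-\tfrac12|\varphi|^2\Big),\qquad\Gamma(\kappa)=\sum_sr_s\sigma(\kappa\cdot\tilde x_s).
\end{equation}
We identify $\kappa$ with the affine function $x\mapsto\kappa\cdot\tilde x$, and put $\omega_\rho=(-1,\rho,1)$.

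\emph{Step 1: a conic and its tangents.} For $|t|<1$ define
\[
k(t)=\big((1+t)^2,\,-1-t^2,\,-2t^2\big),\qquad x(t)=\Big(\frac{2t}{1-t^2},\frac{2t}{1-t}\Big).
\]
Direct calculation gives
\begin{equation}\label{eq:conic}
k_2(t)\,\big(k(t)\cdot\omega_0\big)=\tfrac12|k(t)|^2,\qquad k(t)\cdot\tilde x(t')=-\frac{2(t-t')^2}{1-t'^2}.
\end{equation}
Choose $0<t_1'<t_1<\dots<t_N'<t_N\leq\bar t$, where $\bar t$ is small and is fixed in Step 4. Put $\kappa_a^0=k(t_a)/|k(t_a)|$. This function vanishes at $x(t_a)$. It is negative at the other points $x(t_b)$, at all the points $x(t_b')$, and at $(-1,0)$. The function $\omega_0$ is positive at all these points.

If $\kappa\neq0$ is nonnegative at $x(t_a)$ and $x(t_b)$ with $a<b$, then it is positive at $x(t_a')$ or at $x(t_b')$. Indeed, $(1-t^2)\kappa\cdot\tilde x(t)$ is a nonzero polynomial of degree at most two, so its signs cannot weakly alternate at four points. By compactness there are $c_1>0$ and small open discs $O_a\ni x(t_a)$ such that
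\begin{equation}\label{eq:block}
\text{if $|\kappa|=1$ and $\kappa$ is positive somewhere in each of two discs, then }\max_b\kappa\cdot\tilde x(t_b')\geq c_1.
\end{equation}
We shrink the discs so that, on $\overline{O_a}$, the function $\omega_0$ is positive and $\kappa_b^0$ is negative for $b\neq a$.

As $\bar t\to0$, every $\kappa_a^0$ tends to $\kappa^*=(1,-1,0)/\sqrt2$. On the unit sphere, the function $\kappa_2(\kappa\cdot\omega_0)$ has gradient $(0,0,-1)/\sqrt2\neq0$ at $\kappa^*$. By \eqref{eq:conic} and the implicit function theorem, for small $\rho$ there are $\kappa_a$ with
\begin{equation}\label{eq:level}
|\kappa_a|=1,\qquad\kappa_{a,2}\,(\kappa_a\cdot\omega_\rho)=\tfrac12,\qquad\kappa_a\to\kappa_a^0\text{ as }\rho\to0.
\end{equation}

\emph{Step 2: the samples.} Choose $z_a\in O_a$ at which $\kappa_a^0$ is positive. For a large fixed $L$, define $z_a^+$ by
\[
(L+\kappa_{a,3})\,\tilde z_a^+=L\tilde z_a+\kappa_a.
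\]
Then $z_a^+\in O_a$, and for small $\rho$ the function $\kappa_a$ is positive at $z_a$ and $z_a^+$. The samples are of three kinds.
\begin{itemize}
\item For each $a$, the pair $z_a^+,z_a$, with $r=L+\kappa_{a,3}$ and $r=-L$ respectively. We denote its index set by $I_a$, so that $\sum_{s\in I_a}r_s\tilde x_s=\kappa_a$.
\item The $N$ points $x(t_a')$, each with $r=-N/c_1$.
\item The remaining $S-3N\geq1$ samples, with a common position and a common value of $r$ determined by
\begin{equation}\label{eq:anchor}
\sum_{s=1}^Sr_s\tilde x_s=-\omega_\rho/\rho.
\end{equation}
As $\rho\to0$, this position tends to $(-1,0)$ and this value of $r$ tends to $-\infty$.
\end{itemize}

\emph{Step 3: condition \textup{(C1)}.} Let $|\kappa|=1$. The pair $I_a$ contributes $\sigma(\kappa\cdot(L\tilde z_a+\kappa_a))-\sigma(\kappa\cdot L\tilde z_a)$ to $\Gamma(\kappa)$. This is at most $\sigma(\kappa\cdot\kappa_a)$, and it is zero unless $\kappa$ is positive somewhere in $O_a$. All other contributions are nonpositive. If two or more pairs contribute, then $\Gamma(\kappa)\leq N-N=0$ by \eqref{eq:block}. Otherwise $\Gamma(\kappa)\leq1$, with equality only if $\kappa$ is one of the $\kappa_a$. For small $\rho$, $\kappa_a$ is positive on $I_a$ and negative at all other samples, so $\Gamma(\kappa)=\kappa\cdot\kappa_a$ near $\kappa_a$. By homogeneity, the maximisers of the first bracket in \eqref{eq:hrelu} are exactly $\kappa_1,\dots,\kappa_N$.

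As $\rho\to0$, $-\rho\Gamma(\varphi)$ tends to $\sigma(\varphi\cdot\omega_0)$ uniformly on the unit sphere. All maximisers of the second bracket are therefore close to $\omega_0$. There $\varphi$ is positive at every sample, and $-\rho\Gamma(\varphi)=\varphi\cdot\omega_\rho$ by \eqref{eq:anchor}. So the only maximiser is $\omega_\rho$. At the $N$ layers $\theta_a^*=(\kappa_a,\omega_\rho)$ no argument of $\sigma$ vanishes, and the Hessian of $h$ is minus the identity. This proves (C1).

\emph{Step 4: conditions \textup{(C2)--(C4)}.} For $\lambda$ near $\lambda^*$ define
\[
\kappa_a=\sum_{s\in I_a}p_{s,1}\tilde x_s,\qquad\mu_a=\sum_{s\in I_a}p_{s,2}\tilde x_s,\qquad\varphi=\sum_{s=1}^Sp_{s,2}\tilde x_s.
\]
At $\lambda^*$ the vector $\kappa_a$ is as before, $\mu_a=-\rho\kappa_a$ and $\varphi=\omega_\rho$. We have $H_a=\frac12|\kappa_a|^2+\frac12|\varphi|^2$, and correspondingly $V_a=\mathcal A_a+\mathcal B$, where, for $j=1,2$,
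\begin{align*}
\mathcal A_a:&\quad\dot x_s=(\kappa_a\cdot\tilde x_s)e_1,\quad\dot p_{s,j}=-\kappa_{a,j}p_{s,1}\quad\text{for $s\in I_a$, and zero otherwise},\\
\mathcal B:&\quad\dot x_s=(\varphi\cdot\tilde x_s)e_2,\quad\dot p_{s,j}=-\varphi_jp_{s,2}\quad\text{for all }s.
\end{align*}
Thus $\mathcal A_b\kappa_a=\mathcal A_b\mu_a=0$ for $b\neq a$. With $n_a=\kappa_{a,2}\kappa_a-(\mu_a\cdot\kappa_a)e_1$, the other derivatives are
\begin{gather*}
\mathcal A_a\kappa_a=|\kappa_a|^2e_1-\kappa_{a,1}\kappa_a,\qquad\mathcal A_a\mu_a=\mathcal A_a\varphi=-n_a,\\
\mathcal B\kappa_a=(\kappa_a\cdot\varphi)e_2-\varphi_1\mu_a,\qquad\mathcal B\mu_a=(\mu_a\cdot\varphi)e_2-\varphi_2\mu_a,\qquad\mathcal B\varphi=|\varphi|^2e_2-\varphi_2\varphi.
\end{gather*}
In particular $\mathcal A_b|\kappa_a|^2=0$ for all $a,b$. Since $G=\Pi(\frac12|\kappa_a|^2)_a$, this is (C2). Moreover $\Psi=\Pi(\psi_a)_a$, where
\[
\psi_a=\kappa_a\cdot\mathcal B\kappa_a=\kappa_{a,2}(\kappa_a\cdot\varphi)-\varphi_1(\mu_a\cdot\kappa_a)=n_a\cdot\varphi.
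\]
By \eqref{eq:level}, $\psi_a(\lambda^*)=\frac12-\rho$ for every $a$, so $\Psi(\lambda^*)=0$. Differentiating once more,
\[
\mathcal A_b\psi_a=\mathbf 1_{a=b}D_a-n_a\cdot n_b,\qquad D_a=|\kappa_a|^2\varphi_1(2\kappa_{a,2}-\mu_{a,1})-2\kappa_{a,1}\kappa_{a,2}(\kappa_a\cdot\varphi).
\]
Hence $M$ is symmetric. The derivative $\mathcal B\psi_a$ is a polynomial in $(\kappa_a,\mu_a,\varphi)$, and it is the same polynomial for all $a$.

At $\lambda^*$ all these quantities depend only on $\rho$ and the vectors $\kappa_a$, and not on $c_1$, $z_a$ or $L$. As $(\bar t,\rho)\to0$, both $n_a$ and $\mathcal B\psi_a$ converge to limits that do not depend on $a$, and
\[
D_a\to-2\kappa_2^*-\kappa_1^*=1/\sqrt2.
\]
Therefore $M\to\mathrm{Id}/\sqrt2$ on $Z$, and $V_{\bar u}\Psi(\lambda^*)\to0$ for $\bar u=(\frac1N,\dots,\frac1N)$. So we can fix $\bar t$, before any of the other choices, such that (C3) and (C4) hold for all small $\rho$, with $u^*=\bar u-M^{-1}V_{\bar u}\Psi(\lambda^*)$.

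\emph{Step 5: condition \textup{(C5)}.} Let $\Lambda(X)$ be the $S\times S$ matrix $\mathrm{Id}+\beta^{-1}(\tilde x_s\cdot\tilde x_{s'})_{s,s'}$. The cost \eqref{eq:trained} with label vector $y$ is $\Phi_y(X)=\frac12y\cdot\Lambda(X)^{-1}y$. Take $y^*=\Lambda(X^*)r$. At $X^*$ the residuals are then $r$, and the optimal readout is
\[
(w,c)=\beta^{-1}\sum_sr_s\tilde x_s=\frac{(1,-\rho,-1)}{\beta\rho}.
\]
Since $\nabla_{x_s}\Phi_{y^*}(X^*)=-r_sw$, the function $\Phi^*=\beta\rho\,\Phi_{y^*}$ has gradient $-P^*$ at $X^*$.

Let $m\in Z$ and $(\xi,\pi)=V_m(\lambda^*)=\sum_am_a\mathcal A_a(\lambda^*)$. Then $\xi$ moves only first coordinates. We regard it as the vector in $\R^S$ with entries $m_a\kappa_a\cdot\tilde x_s$ for $s\in I_a$ and zero elsewhere. Uniformly for small $\rho$,
\[
|\xi|\geq c|m|,\qquad r\cdot\xi=\sum_am_a=0,\qquad\xi\cdot\pi=-\sum_am_a^2\kappa_{a,1}\geq-|m|^2.
\]
Let primes denote derivatives at $X^*$ in the direction $\xi$. Because $r\cdot\xi=0$, we have $\Lambda'r=w_1\xi$ and $r\cdot\Lambda''r=0$. Hence
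\[
(\Phi^*)''=\beta\rho\Big(\Lambda'r\cdot\Lambda^{-1}\Lambda'r-\tfrac12r\cdot\Lambda''r\Big)=\frac{\xi\cdot\Lambda^{-1}\xi}{\beta\rho}.
\]
The matrix $\Lambda(X^*)$ stays bounded as $\rho\to0$. So (C5) holds for small $\rho$, which we now fix.

\emph{Step 6: scaling.} In the original problem substitute $\theta=T\hat\theta$, $\hat t=Tt$ and $y=\sqrt{\alpha\beta\rho T}\,\hat y$. The ReLU is positively homogeneous and $\Phi_y$ is quadratic in $y$. Both $\cE_n$ and $\bE$ therefore become $\alpha T$ times their normalised versions with terminal cost $\beta\rho\,\Phi_{\hat y}$. For a fixed $T\leq T_0$, the conditions \eqref{eq:open} define a nonempty open set of pairs $(X_0,\hat y)$, and Proposition~\ref{prop:crit} applies.

If the readout is frozen at $\sqrt{\alpha\beta\rho T}\,(w,c)$, the gradient in Step 5 is unchanged and $\Lambda^{-1}$ is replaced by the identity in the last expression for $(\Phi^*)''$. The same proof applies.
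\end{proof}

\subsection{Smooth Activation Functions}\label{ss:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
If $\sigma$ is linear, replacing $\nu_t$ by the Dirac mass at its mean leaves the state unchanged, and it strictly lowers the penalty unless $\nu$ has width one. Part 1 follows from Proposition~\ref{prop:relax}.

Now let $\sigma$ be nonlinear. We take $d=3+L$ and write points as $x=(z,f,x')\in\R\times\R^2\times\R^L$. Let $\iota$ exchange the two coordinates of $f$. Until Step 3 we set $\chi=0$, so that all optimal biases vanish and can be ignored.

\emph{Step 1: two maximisers for the first neuron.} For constants $\mu,v\in\R$ and $\gamma>0$ consider
\[
k(a,b)=\mu\big(\sigma(a+b)+\sigma(a-b)-2\sigma(a)\big)+va-\frac{a^2}4-\frac{b^2}{4\gamma^2},\qquad(a,b)\in\R^2.
\]
As $\sigma$ is not affine, we can fix $\mu$ so that $k$ is positive somewhere when $(v,\gamma)=(0,1)$. Since $k(a,0)\leq v^2$, all maximisers have $b\neq0$ when $(v,\gamma)$ is near $(0,1)$. In the coordinates $(a,b^2)$ on $\{b>0\}$ we have $k=k_0+\mathbf v\cdot(a,b^2)$, with a fixed smooth $k_0$ and $\mathbf v=(v,-1/(4\gamma^2))$. Almost every $\mathbf v$ near $(0,-\frac14)$ has three properties.
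\begin{itemize}
\item The convex function $\mathbf v\mapsto\max k$ is differentiable at $\mathbf v$. So the maximiser in $\{b>0\}$ is unique.
\item By Sard's theorem, $\mathbf v$ is a regular value of $-\nabla k_0$. So the maximiser is nondegenerate.
\item The vector $\mathbf v$ is not in the image under $-\nabla k_0$ of the null set
\[
\{a=0\}\cup\{\sigma(a+b)=\sigma(a-b),\ \sigma'(a+b)\neq\sigma'(a-b)\}.
\]
\end{itemize}
Fix such a $\mathbf v$. Stationarity in $b$ gives $\mu(\sigma'(a+b)-\sigma'(a-b))=b/(2\gamma^2)\neq0$. So $k$ has exactly two maximisers $(a,\pm b)$, both nondegenerate, with $a,b\neq0$ and
\begin{equation}\label{eq:kappa}
\kappa:=\mu\big(\sigma'(a+b)-\sigma'(a-b)\big)\big(\sigma(a+b)-\sigma(a-b)\big)\neq0.
\end{equation}
These properties persist when the term $va$ is replaced by $v\sigma(\epsilon a)/(\epsilon\sigma'(0))$ with $\epsilon>0$ small. Indeed, this function converges to $va$ in $C^2_{\mathrm{loc}}$ and is bounded by $C|a|$, and $k$ remains even in $b$.

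Take four \emph{main samples} with $z=0$, $x'=0$ and
\[
f=(1+\gamma,1-\gamma),\quad(1-\gamma,1+\gamma),\quad(1,1),\quad(\epsilon,\epsilon).
\]
Their adjoints $p_s^*$ are $e_1$ times $\mu$, $\mu$, $-2\mu$ and $v/(\epsilon\sigma'(0))$, respectively. Let $w\in\R^2$ be the weights of the first neuron on $f$. The first term of $h$ is then the modified $k$ at $(w_1+w_2,\gamma(w_1-w_2))$, minus half the squared norm of the other weights. It has exactly two maximisers, $\phi^+=(0,w,0)$ and $\phi^-=(0,\iota w,0)$. The vectors $w$ and $\iota w$ are linearly independent because $a,b\neq0$.

\emph{Step 2: neurons that reward mixing.} We add an $\iota$-invariant finite set of \emph{auxiliary samples} $(z_s,f_s,0)$ with $\iota$-invariant weights $q_s$, to be chosen below. Their adjoints are zero in the first three coordinates and equal to $\rho q_s$ in each of the last $L$, where $\rho>0$ is small. These samples do not affect the first neuron. The second and third neurons have zero adjoint, and hence the unique nondegenerate maximiser $0$. Each of the last $L$ neurons maximises $\rho\sum_sq_s\sigma(\varphi\cdot x_s)-\frac12|\varphi|^2$. For small $\rho$ the maximiser is $O(\rho)$, unique and nondegenerate, and the maximum is
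\begin{equation}\label{eq:hub}
H^{\mathrm{aux}}=\tfrac12\rho^2\sigma'(0)^2\Big|\sum_sq_sx_s\Big|^2+O(\rho^3),
\end{equation}
locally in $C^2$ as a function of the $x_s$. Thus (C1) and (C2) hold with $N=2$.

Put $D=H_1-H_2$ and $\bar H=\frac12(H_1+H_2)$. Applying $\iota$ to all $x_s$ and $p_s$ and relabelling the samples is a linear symplectic map that fixes $\lambda^*$ and exchanges $H_1$ and $H_2$. Under this map $\bar H$ is even and $D$ is odd. All derivatives of $D$ along the flow of $\bar H$ are then odd, and they vanish at $\lambda^*$. This gives (C3) with $u^*=(\frac12,\frac12)$. For $m=(1,-1)$, antisymmetry of the Poisson bracket gives
\[
m\cdot Mm=V_mV_{u^*}D(\lambda^*)=-V_m^2\bar H(\lambda^*).
\]
So (C4) holds if $\bar H$ has negative second derivative along the flow of $D$ through $\lambda^*$.

That flow is
\[
\dot x_s=\big(\sigma(\phi^+\!\cdot x_s)-\sigma(\phi^-\!\cdot x_s)\big)e_1,\qquad\dot p_s=-p_{s,1}\big(\sigma'(\phi^+\!\cdot x_s)\phi^+-\sigma'(\phi^-\!\cdot x_s)\phi^-\big),
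\]
where $\phi^\pm=\sum_sp_{s,1}\sigma'(\phi^\pm\cdot x_s)x_s$. Along it the $x'$-components of all $x_s$ and of $\phi^\pm$ remain zero. The last $L$ components of all adjoints, and the whole adjoints of the auxiliary samples, remain constant. Consequently
\[
V_m^2\bar H(\lambda^*)=C_0+L\,V_m^2H^{\mathrm{aux}}(\lambda^*),
\]
where $C_0$ comes from the first three neurons and depends only on the main samples.

At $\lambda^*$ we have $\dot p_{s,1}=0$ and $\phi^\pm\cdot\dot x_s=0$, and the main samples have $z=0$. Differentiating the equation for $\phi^\pm$ therefore gives $\dot\phi^\pm=\pm\kappa e_1$, with $\kappa$ from \eqref{eq:kappa}. An auxiliary sample at $(z,f,0)$ thus has
\[
\dot z=\sigma(w\cdot f)-\sigma(\iota w\cdot f),\qquad\ddot z=\kappa z\big(\sigma'(w\cdot f)+\sigma'(\iota w\cdot f)\big).
\]
As functions of $(z,f)$, $\dot z$ is odd under $\iota$, while $z$ and $\ddot z$ are even. The last two are linearly independent, because $\kappa\neq0$, $\sigma'$ is not constant, and $w,\iota w$ are independent. We can therefore choose the auxiliary samples and weights so that
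\[
\sum_sq_sz_s=1,\qquad\sum_sq_s\dot z_s=0,\qquad\sum_sq_s\ddot z_s=-1.
\]
By \eqref{eq:hub}, $V_m^2H^{\mathrm{aux}}(\lambda^*)=-\rho^2\sigma'(0)^2+O(\rho^3)$. Fix $\rho$ small and then $L$ large. This gives (C4).

\emph{Step 3: terminal cost, biases and scaling.} Put $\Phi^*(X)=\frac\Lambda2|X-X^*-P^*/\Lambda|^2$ for a constant $\Lambda>0$. The state component of $V_m(\lambda^*)$ is nonzero by \eqref{eq:kappa}, so (C5) holds for a fixed large $\Lambda$.

Now let $\chi>0$ be small, keeping $\lambda^*$ and $\Phi^*$ fixed. The two nondegenerate maximisers persist as local maximisers, and the global maximum is attained only near them. The symmetry also persists, so their values are equal and (C3) still holds. Conditions (C4) and (C5) hold by continuity. Thus (C1)--(C5) hold with uniform bounds and margins for $\chi\in[0,\chi_0]$, and $T_0$ can be chosen independently of $\chi$.

In the original problem substitute $x=\hat x/T$, $y=\hat y/T$, $\theta=T\hat\theta$ and $\hat t=Tt$. The dynamics become the normalised dynamics with $\chi=T$. The objective becomes $\alpha T$ times the normalised objective with terminal cost $\frac1{2\alpha T^3}\sum_s|\hat x_s-\hat y_s|^2$. Take $T=(\alpha\Lambda)^{-1/3}$. For large $\alpha$ we have $T\leq\min\{T_0,\chi_0\}$, and \eqref{eq:open} defines a nonempty open set of data to which Proposition~\ref{prop:crit} applies.
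\end{proof}

\subsection{Proof of Non-Existence and Non-Compactness}\label{ss:cor}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
By Proposition~\ref{prop:relax}, the infimum of $\bE$ over families of width at most $k$ equals $\min\bE$ for every $k\geq1$. By property (a), no family of width at most $N-1$ attains this value. This proves part 1. Part 2 follows from property (b), since the balls are a positive distance apart.

For part 3, note that $\cE_\infty$ is continuous on $L^2$ by \eqref{eq:lip} and Gr\"onwall's inequality. For the same reason $\cE_n(\theta^{(n)})\to\cE_\infty(\theta)$ whenever $\theta^{(n)}\to\theta$ in $L^2$; here each Euler step has length $O(n^{-1/2})$. Samples of a smooth function have bounded $R_n$, and smooth functions are dense in $L^2$. Hence
\[
\limsup_{n\to\infty}\ \min(\cE_n+\gamma_nR_n)\leq\inf\cE_\infty.
\]
An $L^2$ limit of minimisers would therefore minimise $\cE_\infty$, contradicting part 1.
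\end{proof}

\section{Discussion and Conclusions}\label{sec:conc}

The penalty on differences between layers in \cite{TvG} is needed for the conclusion of the deep limit theorem, and not only for its proof. With weight decay alone the variational limit is the mean-field problem. A ReLU network with two neurons per layer can be forced to use its depth to imitate a network whose width is proportional to the number of samples.

Our examples have limitations. The open sets of data are small, and the optimal networks in them move the data only slightly relative to its scale. We do not claim that oscillation occurs for typical data sets. Theorem~\ref{thm:smooth} needs a fixed readout and a large regularisation weight, and it gives only two phases. All the results concern global minimisers, and they say nothing about which networks a gradient method finds.

Three questions seem natural. The first is whether oscillation can persist, for a fixed data set, as the weight decay tends to zero. The second is whether a width proportional to $S$ is also needed for blocks with trained outer weights. The third is how the length of the oscillations depends on $\gamma_n$ when a vanishing penalty $\gamma_nR_n$ is added.

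\end{document}
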